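\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ii}{\mathbf{i}}

\title{\LARGE\bf Global Parking of a Tractor with Any Number of On-Axle
Trailers by Smooth Static Feedback in Polar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polar coordinates allow smooth static feedback to park the unicycle, the car,
and a tractor with one trailer that is not jackknifed. We show that they do so
for any number of on-axle trailers and any target configuration, in the
kinematic model with unconstrained inputs. With the angles unwrapped, the
feedback works from every state whose last axle is not at its target position.
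Both the initial state and the target may be jackknifed. The design is an
explicit modular recursion with strict control Lyapunov functions (CLFs). It
gives global exponential stability in rescaled polar coordinates, and
exponential convergence in Cartesian ones. The tractor never changes its
direction of travel, and the overshoot of the distance is as small as desired,
although with trailers it cannot be zero. Barrier variants prevent jackknifing
when the initial state and the target are free of it. They also park
articulated vehicles in $\R^d$, without unwrapping, outside a set of
codimension $d-1$, which is optimal for locally uniform convergence.
\end{abstract}

\section{Introduction}

A tractor with $N$ trailers is controllable \cite{laumond} but, like the
unicycle, violates Brockett's condition \cite{brockett}. It also has a
difficulty that the unicycle lacks. When a hitch reaches a right angle, the
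conversion to chained form \cite{sordalen} and the flat parametrization
\cite{rouchon} break down. At the worst of these jackknifed configurations, the
degree of nonholonomy grows with $N$ like the Fibonacci numbers \cite{jean}.

One line of work stabilizes such vehicles by time-varying feedback
\cite{coron,samson}. Among static designs, Astolfi's $\sigma$-process
\cite{astolfi} applies to the chained form and inherits its restrictions.
General existence theorems for almost global or discontinuous feedback
\cite{rifford,riffordtrelat} rest on nonsmooth functions that are not available
in closed form. Micha{\l}ek \cite{michalek} proposes a cascade that passes a
desired velocity from the last trailer to the tractor, one hitch at a time.

Polar coordinates offer another route, going back to Aicardi et al.\
\cite{aicardi}. Todorovski, Kim, and Krsti\'c \cite{source} give a modular
design for the unicycle that is global on $\{\rho>0\}\times\R^2$, with strict
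and barrier CLFs (see also \cite{partI,invopt}). Subsequent designs treat the
kinematic car \cite{bicycle}, a single vehicle in three dimensions
\cite{threeD}, and a tractor with one trailer that is kept from jackknifing
\cite{trailer}. The car and the trailer use range-normalized coordinates, found
separately for each vehicle. These works leave open whether the method extends
to every $N$, and whether it can cross the jackknife singularities, as it must
in order to be global in the sense of \cite{source}.

In this work, we answer both questions affirmatively for on-axle hitches. The
reason is that \emph{in logarithmic polar coordinates, a tractor with $N$
trailers is again a tractor with $N$ trailers}, jackknifed configurations
included. Parking the real vehicle amounts to driving this virtual one along a
straight line. We solve the latter problem globally by backstepping on the
direction of a velocity that never vanishes, so that no cosine of a hitch angle
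is ever inverted. Theorem~\ref{thm:global} is the global result,
Theorem~\ref{thm:barrier} gives barrier variants in every dimension, and
Theorem~\ref{thm:limits} identifies two properties of the unicycle designs that
are lost with the first trailer. As in \cite{bicycle,trailer}, Lyapunov
stability holds in rescaled coordinates, and in Cartesian coordinates we prove
exponential convergence. Off-axle hitches and input bounds are not treated.

The geometric ingredients are known. Adding a trailer is a Cartan prolongation,
diffeomorphisms lift to prolongations, and singular configurations lie on lifts
of singular curves; see Montgomery and Zhitomirskii \cite{mz1,mz2}, and
\cite{lirespondek} for higher dimensions. Lemmas~\ref{lem:lift}
and~\ref{lem:path} prove these facts in the form needed here. The recursion
combines the cascade idea of \cite{michalek} with backstepping and nonlinear
damping \cite{kkk}.

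\section{Modular Polar Coordinates for Articulated Vehicles}

We consider $N+1$ bodies in $\R^d$, with $N\ge0$ and $d\ge2$. Body $0$ is the
last trailer and body $N$ is the tractor. Body $j$ has axle position $p_j$ and
unit heading $e_j$, and
\begin{equation}\label{eq:model}
p_{j+1}=p_j+\ell_je_j,\qquad \dot p_j=v_je_j,\qquad 0\le j\le N.
\end{equation}
The lengths $\ell_0,\dots,\ell_{N-1}>0$ are arbitrary, and $\ell_N=1$ defines a
marker $p_{N+1}$ ahead of the tractor. The inputs are the tractor's speed
$v=v_N$ and turning rate $\dot e_N$, which we combine into
$u=\dot p_{N+1}=ve_N+\dot e_N\in\R^d$. The configuration
$q=(p_0,e_0,\dots,e_N)$ lies in $M=\R^d\times(\Sp^{d-1})^{N+1}$, of dimension
$n=1+(d-1)(N+2)$. The target is any $q^*\in M$, translated so that $p_0^*=0$.
A configuration is \emph{jackknife-free} if $e_{j-1}\cdot e_j>0$ for
$1\le j\le N$.

For $0\le j\le N+1$, the truncated state $q_j=(p_0,e_0,\dots,e_{j-1})$ obeys a
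system $\dot q_j=G_j(q_j)u_j$ whose input is $u_j=\dot p_j$. Here $G_0=I$, and
$G_{j+1}$ is defined by
\begin{equation}\label{eq:rec}
u_j=(e_j\cdot u_{j+1})\,e_j,\qquad \ell_j\dot e_j=u_{j+1}-u_j .
\end{equation}
Each $G_j$ is injective, because $\dot q_j$ determines $\dot p_j$, and none
depends on $p_0$. Also,
\begin{equation}\label{eq:speeds}
v_{j-1}=(e_{j-1}\cdot e_j)\,v_j,\qquad 1\le j\le N.
\end{equation}

\paragraph{The virtual vehicle}
Let $O$ be an open subset of $\R^d$, or a covering space of one. Let
$\Psi:O\to\R^d$ be a diffeomorphism, and fix signs $s_0,\dots,s_N\in\{\pm1\}$.
Set $P_0=\Psi(p_0)$. Given the function $P_j(q_j)$, define the $d\times d$
matrix $A_j=(\partial P_j/\partial q_j)G_j$, so that $\dot P_j=A_ju_j$, and set
\begin{equation}\label{eq:lift}
\boxed{E_j=s_j\frac{A_je_j}{|A_je_j|},\qquad P_{j+1}=P_j+E_j}
\end{equation}
Write $Q_j=(P_0,E_0,\dots,E_{j-1})$, and let $\hat G_j$ denote $G_j$ for a
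vehicle with unit lengths.

\begin{lemma}\label{lem:lift}
For $0\le j\le N+1$, the matrix $A_j$ is invertible, the map $q_j\mapsto Q_j$
is a diffeomorphism of $O\times(\Sp^{d-1})^j$ onto $\R^d\times(\Sp^{d-1})^j$,
and
\begin{equation}\label{eq:virtual}
\dot Q_j=\hat G_j(Q_j)U_j,\qquad U_j=A_ju_j .
\end{equation}
For $j\le N$, the virtual speeds $\nu_j=E_j\cdot\dot P_j$ satisfy
\begin{equation}\label{eq:nu}
\nu_j=s_j|A_je_j|\,v_j .
\end{equation}
If all $s_j$ are equal, then $Q_{N+1}$ is jackknife-free exactly when $q$ is.
\end{lemma}

\begin{proof}
The case $j=0$ is the hypothesis on $\Psi$. Assume the first assertion for $j$.
The map $e_j\mapsto E_j$ has the smooth inverse
$E\mapsto s_jA_j^{-1}E/|A_j^{-1}E|$, so $q_{j+1}\mapsto Q_{j+1}$ is a
diffeomorphism. An input $u_{j+1}$ gives $u_j=v_je_j$, and hence
$U_j=\nu_jE_j$ with $\nu_j$ as in \eqref{eq:nu}. Moreover,
$U_{j+1}=\dot P_{j+1}=\nu_jE_j+\dot E_j$ with $\dot E_j\perp E_j$. These are
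the equations \eqref{eq:rec} with unit length, which proves
\eqref{eq:virtual} for $j+1$. If $A_{j+1}u_{j+1}=0$, then $\dot Q_{j+1}=0$, so
$\dot q_{j+1}=0$ and $u_{j+1}=0$. This completes the induction.

Applying \eqref{eq:speeds} to both vehicles with $v_j=1$ gives
\[
E_{j-1}\cdot E_j=s_{j-1}s_j\frac{|A_{j-1}e_{j-1}|}{|A_je_j|}\;e_{j-1}\cdot e_j,
\]
which proves the last assertion.
\end{proof}

\paragraph{Approach path}
An aligned target can be approached along a straight line. A jackknifed target
may require the last axle to run into a cusp. The next lemma covers all cases.

\begin{lemma}\label{lem:path}
For every $q^*$ there are an integer $a\ge1$ and an analytic trajectory
$\bar q(\tau)$ of \eqref{eq:model}, defined near $\tau=0$, such that
$\bar q(0)=q^*$ and $\bar p_0(\tau)=-\tau^a\bar n(\tau)$, where $\bar n$ is an
analytic unit vector. Furthermore, for $0\le j\le N$,
\begin{equation}\label{eq:orders}
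-\frac{\tau}{a}\frac{d\bar p_j}{d\tau}=\tau^{a_j}\bar w_j(\tau),\qquad
\bar e_j=s_j\frac{\bar w_j}{|\bar w_j|},
\end{equation}
where $1\le a_j\le a$, $\bar w_j$ is analytic, $\bar w_j(0)\ne0$, and
$s_j\in\{\pm1\}$. The sign $s_N$ can be prescribed. If $q^*$ is jackknife-free,
all $s_j$ are equal.
\end{lemma}

\begin{proof}
The system is bracket generating. Indeed, at level $j+1$ the admissible fields
include those that turn $e_j$ alone, and the field $G_je_j$ that leaves $e_j$
fixed. Their brackets supply $G_j\xi$ for $\xi\perp e_j$, hence all admissible
fields of level $j$, and induction applies.

By Chow's theorem, some input moves $p_0$ away from $0$, starting at $q^*$. So
does every input close to it in $L^1$. Choose one that is polynomial in time
and has $u(0)\cdot e_N^*\neq0$. Its trajectory is analytic and $\bar p_0$ is
not constant, so $\bar p_0=\tau^ac(\tau)$ with $c(0)\ne0$. The new parameter
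$\tau|c(\tau)|^{1/a}$ gives the required form of $\bar p_0$.

The speed $\bar v_0$ vanishes to order exactly $a-1$. By \eqref{eq:speeds},
$\bar v_j$ divides $\bar v_0$, so it vanishes to an order $a_j-1\le a-1$. Take
$\bar w_j=-a^{-1}\tau^{1-a_j}\bar v_j\bar e_j$. Since $\bar v_N(0)\ne0$,
replacing $\tau$ by $-\tau$ at the outset reverses $s_N$. The last claim
follows from \eqref{eq:speeds}.
\end{proof}

\paragraph{Polar chart}
Let $\ii=(1,0,\dots,0)$, and rotate the frame so that $\bar n(0)=\ii$. We use
two parametrizations of directions by $y\in\R^{d-1}$:
\begin{equation}\label{eq:charts}
\Pi_{\rm u}(y)=(\cos y,\sin y),\quad
\Pi_{\rm b}(y)=\frac{(4-|y|^2,\,4y)}{4+|y|^2}.
\end{equation}
The first is the unwrapped angle, available for $d=2$. The second is a
diffeomorphism onto $\Sp^{d-1}\setminus\{-\ii\}$. For $d=2$, its argument is
twice the tangent of the half angle, the barrier variable of \cite{source}.

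With $\Pi$ equal to either one, define $\rho>0$ and $\delta$ by
$p_0=-\rho\,\Pi(\delta)$. Let $\bar\delta:\R\to\R^{d-1}$ be smooth, with
$\bar\delta(0)=0$ and $\Pi(\bar\delta(\tau))=\bar n(\tau)$ for small $\tau$.
Fix a weight $m\in[0,N]$. We apply Lemma~\ref{lem:lift}, with the signs of
Lemma~\ref{lem:path}, to
\begin{equation}\label{eq:Psi}
\boxed{P_0=(\sigma,z_0)=\Big(-\ln\rho,\
\frac{\delta-\bar\delta(\rho^{1/a})}{\rho^{m}}\Big)}
\end{equation}
which maps $\{\rho>0\}\times\R^{d-1}$ diffeomorphically onto $\R^d$.

For $d=2$, write $e_j=(\cos\theta_j,\sin\theta_j)$, let
$\gamma=\delta-\theta_0$ be the line-of-sight angle, and let
$\varphi_j=\theta_j-\theta_{j-1}$ be the hitch angles. As an illustration, take
$\Pi=\Pi_{\rm u}$, $m=0$, and the aligned target $\theta_j^*=0$ with $a=1$,
$\bar\delta=0$, $s_j=1$. Then
\[
\dot\sigma=\frac{v_0}{\rho}\cos\gamma,\qquad
\dot\delta=\frac{v_0}{\rho}\sin\gamma,
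\]
so the last virtual trailer has heading $\gamma$. The first virtual hitch angle
is the argument of the vector
\[
\Big(\cos\varphi_1,\ \sin\gamma\cos\varphi_1
-\frac{\rho}{\ell_0}\sin\varphi_1\Big).
\]
Its tangent contains the range-normalized quantity $\rho\tan\varphi_1$, but the
angle itself is smooth through $\varphi_1=\pm\pi/2$.

\paragraph{State spaces and stability definitions}
In the plane, the global and the jackknife-free state spaces are
\begin{align*}
\mathcal S&=\{\rho>0\}\times\{(\delta,\gamma,\varphi)\in\R^{N+2}\},\\
\mathcal S_1&=\mathcal S\cap\{|\varphi_j|<\pi/2,\ 1\le j\le N\}.
\end{align*}
For $N=0$, $\mathcal S$ is the global state space of \cite{source}. Two state
spaces without unwrapped angles appear in Section~\ref{sec:barrier}.

\begin{definition}\label{def:design}
Let $k_1,k_2,\varepsilon>0$. A \emph{modular parking design} on a state space
$\hat{\mathcal S}$ consists of a diffeomorphism
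$(\rho,z):\hat{\mathcal S}\to(0,\infty)\times\R^{n-1}$ with $\rho=|p_0|$, a
smooth invertible input transformation $U=Au$, and smooth functions
$F:\R^{n-1}\to\R^d$ and $B:\R^{n-1}\to[0,\varepsilon]$, with the following
properties.
\begin{enumerate}
\item[(P1)] The model takes the form $\dot\rho=-\rho H_0(z)U$, $\dot z=H(z)U$,
with $H_0$ and $H$ smooth.
\item[(P2)] Under $U=F(z)$, the functions $r=\rho e^{B(z)}$ and $W=|z|^2$
satisfy $\dot r\le-k_1r$ and $\dot W\le-2k_2W$.
\item[(P3)] Under this feedback, $q(t)\to q^*$ and $u(t)\to0$ exponentially,
uniformly on compact sets of initial states.
\end{enumerate}
\end{definition}

By (P1) and (P2), $z$ and $\dot\rho/\rho$ are bounded along each solution.
Solutions therefore remain in $\hat{\mathcal S}$ for all $t\ge0$, and
\begin{equation}\label{eq:GES}
\rho(t)\le e^{\varepsilon}e^{-k_1t}\rho(0),\qquad
|z(t)|\le e^{-k_2t}|z(0)|.
\end{equation}
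Thus $\rho=0$, $z=0$ is globally exponentially stable on $\hat{\mathcal S}$ in
the metric $\rho+|z|$. The bound on the distance does not depend on the initial
angles.

\paragraph{Composite Lyapunov functions}
The composite construction of \cite[Prop.~1]{source} applies with $r$ in place
of $\rho$. Let $\mathcal V$ be a proper $C^1$ function on $[0,\infty)^2$ with
$\mathcal V(0,0)=0$ and positive partial derivatives. Then
$V=\mathcal V(r^2,W)$ is positive definite and proper on
$\{\rho\ge0\}\times\R^{n-1}$, and $U=F(z)$ gives
\begin{equation}\label{eq:composite}
\dot V\le-2k_1r^2\,\partial_1\mathcal V-2k_2W\,\partial_2\mathcal V<0
\end{equation}
for $(\rho,z)\neq0$. Hence every such $V$, for instance
$\rho^2e^{2B(z)}+|z|^2$, is a global strict CLF with respect to the input $U$.

\section{Families of CLFs for the Tractor with Trailers}

\subsection{Backstepping-based design}

We steer the virtual vehicle along the $\sigma$-axis. At level $j$ we have
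coordinates $(\sigma,z_0,\dots,z_j)$ for $Q_j$, a desired velocity $F_j$ for
the point $P_j$, and the functions
\[
W_j=\sum_{i=0}^j|z_i|^2,\qquad
B_j=\eta\sum_{i=1}^j\frac{|z_i|^2}{1+|z_i|^2},
\]
where $\eta=\varepsilon/(N+1)$. With $\kappa=(1+\varepsilon)k_1$ and
$E_{-1}=\ii$, the recursion starts from
\begin{equation}\label{eq:F0}
F_0=(\kappa,\,-k_2z_0).
\end{equation}

Suppose that level $j\le N$ has been built, with $F_j\cdot E_{j-1}>0$. Put
$f_j=F_j/|F_j|$. Let $R_j$ and $T_j$ be rotation matrices, smooth in
$(z_0,\dots,z_j)$, whose first columns are $f_j$ and $E_{j-1}$, respectively.
We define the new coordinate $y=z_{j+1}\in\R^{d-1}$ by one of
\begin{subequations}\label{eq:joint}
\begin{align}
E_j&=R_j\Pi_{\rm u}(y) &&(d=2),\label{eq:ju}\\
E_j&=R_j\Pi_{\rm b}(y),\label{eq:jb}\\
E_j&=\frac{f_j+T_j(0,y)}{|f_j+T_j(0,y)|}&&(j\ge1).\label{eq:jh}
\end{align}
\end{subequations}
As a function of $y$, the first is a covering of the circle. The second is a
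diffeomorphism onto $\{E\ne-f_j\}$. The third is a diffeomorphism onto the
hemisphere $\{E\cdot E_{j-1}>0\}$, since $f_j\cdot E_{j-1}>0$. In each case,
$y=0$ gives $E_j=f_j$.

For $d=2$ the rotations are unique. For $d\ge3$, consecutive vectors in the
list $E_{-1},f_0,E_0,f_1,\dots$ are never opposite, and $R_j,T_j$ are obtained
by composing the shortest rotations between them.

Define $g_j,h_j\in\R^d$ by the identities $\dot W_j=g_j\cdot U_j$ and
$\dot\sigma-\dot B_j=h_j\cdot U_j$, valid for all $U_j$. The smooth matrix
$\Gamma_j=|F_j|\int_0^1(\partial_yE_j)(z_0,\dots,z_j,sy)\,ds$ satisfies
\begin{equation}\label{eq:Gamma}
|F_j|E_j=F_j+\Gamma_jy .
\end{equation}
For example, \eqref{eq:ju} gives
$\Gamma_j=\frac{\cos y-1}{y}F_j+\frac{\sin y}{y}F_j^\perp$. Set
\begin{gather*}
\beta_j=\frac{\eta}{(1+|y|^2)^2},\qquad b_j=\Gamma_j^\top(h_j+\beta_jg_j),\\
K_j=k_2+\frac{|b_j|^2}{8\eta k_1\beta_j}.
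\end{gather*}
We prescribe
\begin{equation}\label{eq:step}
\boxed{U_j=|F_j|E_j,\qquad \dot y=-K_jy-\tfrac12\Gamma_j^\top g_j}
\end{equation}
These two rates determine $\dot E_j$ through \eqref{eq:joint} and the chain
rule. With this value of $\dot E_j$, define
\begin{equation}\label{eq:Fnext}
F_{j+1}=|F_j|E_j+\dot E_j .
\end{equation}
After $N+1$ steps, with $z=(z_0,\dots,z_{N+1})$, the feedback is
\begin{equation}\label{eq:feedback}
\boxed{u=A_{N+1}^{-1}F_{N+1}(z)}
\end{equation}

\begin{lemma}\label{lem:back}
The recursion is well defined for any choices in \eqref{eq:joint}. For
$0\le j\le N+1$:
\begin{enumerate}
\item The map $(\sigma,z_0,\dots,z_j)\mapsto Q_j$ is a local diffeomorphism. In
these coordinates, \eqref{eq:virtual} and $F_j$ are smooth and independent of
$\sigma$, and $F_j\cdot E_{j-1}>0$.
\item The input $U_j=F_j$ gives
\begin{equation}\label{eq:ineq}
\dot W_j\le-2k_2W_j,\qquad \dot\sigma-\dot B_j\ge\kappa-j\eta k_1 .
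\end{equation}
\item At $z_0=\dots=z_j=0$, we have $F_j=\kappa\ii$ and $E_i=\ii$ for $i<j$,
and the input $U_j=F_j$ gives $\dot z_0=\dots=\dot z_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ this follows from \eqref{eq:F0}. Assume it for $j\le N$. The matrix
$\partial_yE_j$ has rank $d-1$, so the extended map is a local diffeomorphism.
It commutes with translations in $\sigma$, as does the virtual system. Hence
nothing in the step depends on $\sigma$.

Since $\dot E_j\perp E_j$, we have $F_{j+1}\cdot E_j=|F_j|>0$. By
\eqref{eq:rec}, the input $U_{j+1}=F_{j+1}$ produces exactly the rates
\eqref{eq:step}. Using \eqref{eq:Gamma},
\begin{align*}
\dot W_{j+1}&=g_j\cdot(F_j+\Gamma_jy)-2K_j|y|^2-y\cdot\Gamma_j^\top g_j\\
&=g_j\cdot F_j-2K_j|y|^2\le-2k_2W_{j+1}.
\end{align*}
Similarly, since $\dot B_{j+1}=\dot B_j+2\beta_j\,y\cdot\dot y$,
\begin{align*}
\dot\sigma-\dot B_{j+1}&=h_j\cdot F_j+b_j\cdot y+2\beta_jK_j|y|^2\\
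&\ge h_j\cdot F_j-\frac{|b_j|^2}{8\beta_jK_j}\ge\kappa-(j+1)\eta k_1 .
\end{align*}
Finally, at $z_0=\dots=z_{j+1}=0$ we have $E_j=f_j=\ii$, $U_j=F_j$, and
$g_j=0$. Thus all $\dot z_i$ vanish, $\dot E_j=0$, and $F_{j+1}=\kappa\ii$.
\end{proof}

\subsection{Global parking}

The transformation \eqref{eq:lift} degenerates as $\rho\to0$, so convergence of
$z$ does not by itself park the vehicle. The next lemma shows that each trailer
costs at most one power of $\rho$, however singular the target is.

\begin{lemma}\label{lem:phys}
Let $\chi=\rho^{m-N}|z|$. There are $c,C>0$ such that, at every state with
$\rho\le c$ and $\chi\le c$, the configuration and the feedback
\eqref{eq:feedback} satisfy
\begin{equation}\label{eq:phys}
|q-q^*|+|u|\le C\big(\rho^{1/a}+\chi\big).
\end{equation}
\end{lemma}

\begin{proof}
Below, $C$ denotes constants independent of the state, and $c\le1$ is decreased
finitely many times. Note that $|z|\le\chi\le c$. In closed loop, $\dot\sigma$
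and the $\nu_j$ are smooth functions of $z$ that equal $\kappa$ at $z=0$, so
they are positive. By \eqref{eq:nu}, $v_j$ has the sign $s_j$.

Parametrize the solution through the given state by $\sigma$, and let a prime
denote $d/d\sigma$. Write $\|\cdot\|_k$ for the largest norm of the derivatives
of orders $0,\dots,k$ at the given instant. Since $z'$ is a smooth function of
$z$ that vanishes at $0$, we have $\|z\|_{N+2}\le C|z|$. Evaluate the approach
path at $\tau=e^{-\sigma/a}=\rho^{1/a}$. We claim that, for $0\le j\le N$,
\begin{align}
\|p_j-\bar p_j\|_{N+2-j}&\le C\rho^{N+1-j}\chi,\label{eq:pj}\\
\|e_j-\bar e_j\|_{N+1-j}&\le C\rho^{N-j}\chi.\label{eq:ej}
\end{align}
By \eqref{eq:Psi},
\[
p_0-\bar p_0=-\rho\big[\Pi(\bar\delta(\tau)+\rho^mz_0)
-\Pi(\bar\delta(\tau))\big].
\]
Differentiation in $\sigma$ multiplies each power of $\rho$ by a constant. Thus
$\|p_0-\bar p_0\|_{N+2}\le C\rho^{1+m}|z|$, which is \eqref{eq:pj} for $j=0$.

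Assume \eqref{eq:pj} for $j$, and put $w_j=\tau^{-a_j}p_j'$. By
\eqref{eq:orders}, $\bar w_j=\tau^{-a_j}\bar p_j'$. Since $a_j\le a$, we have
$\tau^{-a_j}\le\rho^{-1}$, and so
\[
\|w_j-\bar w_j\|_{N+1-j}\le C\rho^{N-j}\chi .
\]
For small $c$, both $w_j$ and $\bar w_j$ lie in a fixed closed ball about
$\bar w_j(0)$ that excludes $0$, and their derivatives up to this order are
bounded. Because $v_j$ has the sign $s_j$, we have $e_j=s_jw_j/|w_j|$ near the
given instant. Comparing with \eqref{eq:orders} and applying the chain rule
gives \eqref{eq:ej}. For $j<N$, the identity $p_{j+1}=p_j+\ell_je_j$ then gives
\eqref{eq:pj} for $j+1$. This proves the claim.

It follows that $\|q-\bar q\|_1\le C\chi$, while
$|\bar q-q^*|+|\bar q'|\le C\tau$. Since $u=\dot\sigma\,p_{N+1}'$ and
$\dot\sigma$ is bounded, \eqref{eq:phys} follows.
\end{proof}

\paragraph{Global controller ($\mathcal S$)}

\begin{theorem}\label{thm:global}
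Consider \eqref{eq:model} with $d=2$, any $N\ge0$, any lengths, and any target
$q^*$. Let $k_1,k_2,\varepsilon>0$ and $m\in[0,N]$ satisfy
\begin{equation}\label{eq:gains}
k_2>(N-m)(1+\varepsilon)k_1,
\end{equation}
which is no restriction when $m=N$. Then \eqref{eq:feedback}, with
$\Pi=\Pi_{\rm u}$ and with \eqref{eq:ju} at every step, gives a modular parking
design on $\mathcal S$. In particular, \eqref{eq:GES} holds on all of
$\mathcal S$, and all the composite functions $\mathcal V(r^2,W)$ are global
strict CLFs.

Furthermore, the unwrapped headings converge, from every initial state, to
prescribed real representatives $\theta_j^*$ of the target headings. The
tractor's speed $v$ never vanishes, and its sign can be prescribed.
\end{theorem}

\begin{proof}
The nonvanishing map $F_j:\R^{j+1}\to\R^2$ has a smooth argument $\alpha_j$.
The unwrapped virtual headings are $\alpha_j(z_0,\dots,z_j)+z_{j+1}$. This
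triangular change of variables is a global diffeomorphism, so $(\sigma,z)$ are
global coordinates on the universal cover of the virtual configuration space.
The diffeomorphism of Lemma~\ref{lem:lift} lifts to the universal covers. Hence
$(\rho,z)$ are global coordinates on $\mathcal S$.

Take $A=A_{N+1}$, $F=F_{N+1}$, and $B=B_{N+1}\in[0,\varepsilon]$.
Lemma~\ref{lem:back} gives (P1). Since $r=e^{B-\sigma}$ and
$\kappa-(N+1)\eta k_1=k_1$, the inequalities \eqref{eq:ineq} give (P2).

Fix a compact set of initial states. Along its solutions,
$|\dot\sigma-\kappa|\le C|z|\le Ce^{-k_2t}$, so $\sigma(t)-\kappa t$ is
uniformly bounded. Therefore
\[
\rho^{1/a}\le Ce^{-\kappa t/a},\qquad \chi\le Ce^{-(k_2-(N-m)\kappa)t}.
\]
By \eqref{eq:gains}, these solutions stay in
$\mathcal N=\{\rho\le c,\ \chi\le c\}$ after a common finite time, and
Lemma~\ref{lem:phys} gives (P3).

For small $c$, the configuration is close to $q^*$ throughout the connected set
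$\mathcal N$. Thus each $\theta_j$ is close on $\mathcal N$ to a single value
in $\theta_j^*+2\pi\mathbb Z$. Changing the lift by a deck transformation makes
this value $\theta_j^*$. Finally, $\nu_N=|F_N|>0$ everywhere, so by
\eqref{eq:nu} the speed $v$ has the sign $s_N$, which Lemma~\ref{lem:path} lets
us choose.
\end{proof}

The region of attraction includes trailers that are at right angles, folded
back, or wound around their hitches. The trailers may stop and reverse along
the way, while the tractor only drives forward, or only backward.

The weight $m$ is a design choice. With $m=0$ and an aligned target, $z_0$ is
the polar angle itself. With $m=N$, \eqref{eq:phys} shows that $(\rho,z)\to0$
implies $q\to q^*$ under any input. In that case the vehicle is also parked by
the gradient laws $U=-k(L_gV)^\top$, for every $k>0$ and every smooth composite
CLF $V$, where $\dot V=L_gV\,U$. Indeed, \eqref{eq:composite} shows that
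$L_gV\ne0$ for $(\rho,z)\ne0$. These are the counterparts of the inverse
optimal laws of \cite{invopt}.

\section{Barrier CLFs and Excluded Sets}\label{sec:barrier}

\paragraph{Barrier CLFs}
Under \eqref{eq:jb} and \eqref{eq:jh}, the term $|z_{j+1}|^2$ blows up at the
boundary of the permitted headings. The choice is made separately at each step
and does not affect the analysis.

\begin{theorem}\label{thm:barrier}
Consider \eqref{eq:model} with any $N\ge0$, any lengths, and gains satisfying
\eqref{eq:gains}. With suitable choices in \eqref{eq:charts} and
\eqref{eq:joint}, the feedback \eqref{eq:feedback} gives a modular parking
design, with $v$ of prescribed constant sign, on each of the following.
\begin{enumerate}
\item The space $\mathcal S_1$, for $d=2$ and any jackknife-free target.
\item An open set $\mathcal S_2\subset M$ whose complement is a finite union of
submanifolds of codimension at least $d-1$, for any $d\ge2$ and any target.
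\item An open subset $\mathcal S_3$ of the jackknife-free part of $M$, whose
complement in that part is such a union, for any $d\ge2$ and any jackknife-free
target.
\end{enumerate}
Conversely, suppose that the solutions under a locally Lipschitz feedback on an
open set $\Omega\subset M$ remain in $\Omega$ and converge to $q^*$ uniformly
on compact sets. Then $M\setminus\Omega$ has Hausdorff dimension at least
$n-(d-1)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:back} and~\ref{lem:phys} hold for all choices. Hence (P1)--(P3)
and the sign of $v$ follow as in Theorem~\ref{thm:global}, and it remains to
identify the set parametrized by $(\rho,z)$.

For 1), use $\Pi_{\rm u}$, then \eqref{eq:ju} for $j=0$ and \eqref{eq:jh} for
$j\ge1$. This parametrizes the universal cover of the set of jackknife-free
virtual configurations. The signs $s_j$ are equal, so Lemma~\ref{lem:lift}
identifies that cover with $\mathcal S_1$.

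For 2), use $\Pi_{\rm b}$ and \eqref{eq:jb} throughout. The parametrization is
injective. It omits the configurations with $p_0$ on the closed ray
$[0,\infty)\ii$. At step $j$, it also omits the graph $E_j=-f_j$ over the set
already parametrized, with the later headings arbitrary. Each of these sets has
codimension $d-1$.

For 3), use $\Pi_{\rm b}$, then \eqref{eq:jb} for $j=0$ and \eqref{eq:jh} for
$j\ge1$. By Lemma~\ref{lem:lift}, the image consists of the jackknife-free
configurations outside the ray and the graph $E_0=-f_0$.

For the converse, suppose that $\Omega$ contains a whole sphere
$\{q_N\}\times\Sp^{d-1}$ of tractor headings. The flow makes the map
$e_N(0)\mapsto e_N(t)$ homotopic to the identity. For large $t$, its image lies
in a small cap about $e_N^*$, so it has degree zero, a contradiction. Thus the
smooth projection $q\mapsto q_N$ maps $M\setminus\Omega$ onto a manifold of
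dimension $n-(d-1)$.
\end{proof}

On $\mathcal S_2$ and $\mathcal S_3$, the feedback is a function of the
physical configuration alone and needs no record of how the angles have wound.
The vehicles of \cite{source}, of \cite{bicycle,trailer}, and of \cite{threeD}
correspond to $(d,N)=(2,0)$, $(2,1)$, and $(3,0)$, respectively.

\paragraph{Position constraints}
Lemma~\ref{lem:lift} accepts any chart $\Psi$, so the last axle can also be
confined to a region.

\begin{corollary}
Let $d=2$, let $q^*$ be any target, and let $D\subset\R^2$ be open and
connected, with $0\in D$. On the universal cover of
$(D\setminus\{0\})\times(\Sp^1)^{N+1}$ there is a smooth static feedback under
which all solutions exist for $t\ge0$, keep $p_0$ in $D$, and satisfy (P3).
\end{corollary}

\begin{proof}
The universal cover $O$ of $D\setminus\{0\}$ is diffeomorphic to a plane. A
small loop about $0$ has infinite order, by its winding number. Hence each
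component of the preimage of a small punctured closed disc is a closed
half-plane with coordinates $(\rho,\delta)$, bounded by a properly embedded
line. Choose one. The chart \eqref{eq:Psi} maps it onto a half-plane
$\{\sigma\ge\sigma_0\}$. By the smooth Schoenflies theorem, the other side of
the line is also a half-plane. So, after the disc is shrunk, \eqref{eq:Psi}
extends to a diffeomorphism $\Psi:O\to\R^2$.

Repeat the proof of Theorem~\ref{thm:global} with this $\Psi$ and with
$e^{-\sigma}$ in place of $\rho$. Lemma~\ref{lem:phys} uses $\Psi$ only for
large $\sigma$, where it is unchanged.
\end{proof}

If every point of $D$ is farther than $\ell_0+\dots+\ell_{N-1}$ from a set of
obstacles, the whole chain from $p_0$ to $p_N$ avoids them.

\section{Comparing with the Unicycle}

The unicycle designs of \cite{source} never increase the distance, and they are
Lyapunov stable in the unscaled angles. With a trailer, the first property is
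impossible for a global design, and the second is impossible for a tractor that
only drives forward.

\begin{theorem}\label{thm:limits}
Let $d=2$ and $N\ge1$, let the target be $\theta_j^*=0$, and consider locally
Lipschitz static feedback.
\begin{enumerate}
\item No feedback on $\mathcal S$, or on $\mathcal S_1$, parks the vehicle from
every state while keeping $\dot\rho\le0$.
\item Suppose that a feedback with $v\ge0$ parks the vehicle from every state
of an open, forward invariant subset of $\mathcal S$ that contains
$\{\varphi=0\}$. Fix $1\le i\le N$ and $0<\bar\varphi<\pi/2$. Then there are
initial states with $\varphi=0$ and $\rho+|\delta|+|\gamma|$ arbitrarily small
whose solutions leave
\[
\mathcal C=\mathcal S_1\cap\{|\varphi_i|\le\bar\varphi\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) We have $\dot\rho=-v\cos\gamma\prod_j\cos\varphi_j$, and $\cos\gamma$
changes sign across $\gamma=\pi/2$. So $\dot\rho\le0$ forces $v=0$ on this
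hyperplane wherever the product is nonzero, and by continuity on all of it.
When $v=0$, only $\theta_N$ moves. Since $N\ge1$, the hyperplane is invariant
and $\rho$ is constant along its solutions.

2) Fix a small $\vartheta>0$. Consider the initial states with all
$\theta_j=\vartheta$, $\rho=\rho^\circ$, and $|\gamma|\le\vartheta$. Suppose
that their solutions all stay in $\mathcal C$. Then $v_0\ge0$, and for $j<i$,
\[
\dot\theta_j=\frac{v_0\tan\varphi_{j+1}}
{\ell_j\cos\varphi_1\cdots\cos\varphi_j}.
\]
As long as $\theta_0,\dots,\theta_{i-1}$ are within $\vartheta/2$ of
$\vartheta$, these rates are at most $Cv_0$ in absolute value. Hence there is
$L>0$, independent of $\rho^\circ$ and $\gamma$, such that
$|\theta_0-\vartheta|\le\vartheta/2$ until the last axle has traveled the
distance $L$. To park, it must travel at least that far. Take $\rho^\circ<L/2$.

Use Cartesian axes $(X,Y)$ rotated by $\vartheta$. The axle starts at
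$-\rho^\circ(\cos\gamma,\sin\gamma)$ and initially follows a graph over $X$
with slope at most $\tan(\vartheta/2)$ in absolute value. It therefore crosses
$X=0$ in finite time, before traveling the distance $L$. By the slope bound and
continuous dependence on the initial state, the crossing ordinate is continuous
in the initial $\gamma$. It is negative for $\gamma=\vartheta$ and positive for
$\gamma=-\vartheta$. Thus some solution reaches $\rho=0$ in finite time,
contrary to forward invariance. Both $\vartheta$ and $\rho^\circ$ can be taken
arbitrarily small.
\end{proof}

By the first part, the factor $e^\varepsilon$ in \eqref{eq:GES} cannot be
replaced by $1$. By the second, for a tractor that only drives forward, the
bound $\pi/2$ in $\mathcal S_1$ cannot be lowered at any hitch, and Lyapunov
stability cannot hold in the unscaled angles. We do not decide here whether a
tractor that reverses can remove these last two restrictions.

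\end{document}
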